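\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\SE}{\mathrm{SE}(3)}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Vset}{\mathcal{V}}
\newcommand{\Oset}{\mathcal{O}}
\newcommand{\Iset}{\mathcal{I}}
\newcommand{\Qset}{\mathcal{Q}}
\newcommand{\Yset}{\mathcal{Y}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\uq}{\mathfrak{q}}

\begin{document}

\title{A Short Proof of Local Exponential Stability for a Pose Observer Based on Angle Rigidity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This letter gives a short proof of the stability theorem for the multi-robot pose observer of Presenza, Colombo, Mas, and Giribet.
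The hypotheses are theirs: a fixed directed sensing graph; uniform separation, infinitesimal angle rigidity, and non-collinearity of bearings; bounded inputs and relative positions; known anchor inputs; and persistently exciting motion of the robots that measure fewer than two bearings.
For every orientation gain and every sufficiently large position gain, the estimation error is locally uniformly exponentially stable.
When written as Rodrigues vectors in the inertial frame, the orientation errors of all robots obey forced linear equations of one form.
The theorem then follows by adding three scalar inequalities, with no cascade argument and no appeal to a stability theorem for time-varying systems.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

\IEEEPARstart{B}{earings} taken by onboard cameras are expressed in the body frames of the robots, whose orientations are usually unknown.
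The angle between two such bearings does not depend on the frame.
Presenza, Colombo, Mas, and Giribet \cite{Presenza2026} used this fact to design a distributed observer on $\SE$ in which some robots need not measure any bearing.
Their main result \cite[Thm.~4.2]{Presenza2026} states that, under the rigidity, regularity, and excitation conditions recalled in Subsection~\ref{sec:assumptions}, a large position gain makes the error \textit{locally uniformly exponentially stable} (LUES).

The proof in \cite{Presenza2026} treats two classes of robots separately.
It \textit{(a)} linearizes the coupled errors of the positions and of the orientations of robots with at least two bearings, \textit{(b)} linearizes the remaining orientation errors and invokes the exponential stability of linear systems under \textit{persistent excitation} (PE), a classical theorem \cite{Morgan1977}, and \textit{(c)} joins the two parts by a further expansion and variation of constants.
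We know of no other proof.
The same authors have since studied switching graphs \cite{Presenza2026b}, but for a different observer, whose position update does not use the orientation estimates.

Two tools from neighboring areas allow a shorter route.
First, the orientation updates in \cite{Presenza2026} are complementary filters \cite{Mahony2008} with time-varying reference vectors, a class studied under PE in \cite{Trumpf2012}.
Berkane and Tayebi \cite[Thm.~1]{Berkane2016} showed that, with constant references and exact measurements, the Rodrigues vector of the filter error satisfies a linear equation exactly.
Second, a weak Lyapunov function can be made strict by adding a weighted integral of the exciting signal.
We take this device from Mazenc \cite{Mazenc2003}; see also \cite{Malisoff2009,Maghenem2017,Rueda2021}.

In this work, we combine these tools to prove the theorem of \cite{Presenza2026} for the same observer and under the same hypotheses.
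The key observation is that, in the inertial frame, both classes of robots run the same filter.
Its references are directions to neighbors in one class and the robot's own velocity in the other, and they are PE in both.
Hence, one computation covers every orientation, and one Lyapunov function covers the whole observer.
The proof also shows that the radius of attraction, overshoot, and decay rate can be chosen independently of the position gain once it exceeds a threshold.
Both tools and all the required rigidity facts are proved below.

Section~\ref{sec:preliminaries} fixes the model.
Section~\ref{sec:observer} recalls the observer and extracts two estimates from rigidity.
The theorem is proved in Section~\ref{sec:stability}, and Section~\ref{sec:conclusions} concludes.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Notation}

We use the Euclidean norm for vectors and the induced norm for matrices.
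Column stacks are written $\bm{x}=[x_i]_i$, and $x_{ij}\coloneqq x_j-x_i$ for positions and velocities.
The $k$-th smallest eigenvalue of a symmetric matrix is $\lambda_k(\cdot)$.
Let $S(x)y\coloneqq x\times y$ and, for a unit vector $x$, let $\Pi(x)\coloneqq I-xx^\top$.
We need the standard identities $S(Rx)=RS(x)R^\top$ for $R\in\SO$, and
\begin{align}
    S(x\times y)&=yx^\top-xy^\top,
    \label{eq:cross}\\
    yy^\top S(z)+S(z)yy^\top&=S\big(S(y)^\top S(y)z\big).
    \label{eq:anticommutator}
\end{align}
If $E\in\SO$ has unit axis $n$ and angle $\theta\in[0,\pi)$, its \textit{Rodrigues vector} is $z\coloneqq\tan(\theta/2)\,n$.
One has $\|E-I\|=2\sin(\theta/2)$ and Cayley's formula
\begin{equation}
    S(z)=I-2(I+E)^{-1}.
    \label{eq:cayley}
\end{equation}
The constants implied by $O(\cdot)$ never depend on time, on the estimates, or on the position gain $\kappa_q$.

\subsection{Robot and Network Models}

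Each robot $i\in\Vset\coloneqq\{1,\ldots,N\}$, $N\geq3$, has an inertial pose $(p_i,R_i)\in\R^3\times\SO$ with $\dot p_i=R_iu_i$ and $\dot R_i=R_iS(\omega_i)$.
The poses to be estimated are those relative to an \textit{anchor} $a\in\Vset$, namely $q_i\coloneqq R_a^\top(p_i-p_a)$ and $Q_i\coloneqq R_a^\top R_i$.
They evolve as
\begin{equation}
\begin{split}
    \dot q_i&=Q_iu_i-u_a-S(\omega_a)q_i,\\
    \dot Q_i&=Q_iS(\omega_i)-S(\omega_a)Q_i.
\end{split}
\label{eq:model}
\end{equation}
A fixed directed graph assigns to robot $i$ a set $\Oset_i\subseteq\Vset\setminus\{i\}$ of out-neighbors.
For $j\in\Oset_i$, it measures the bearing $\beta_{ij}\coloneqq Q_i^\top\uq_{ij}$, where $\uq_{ij}\coloneqq q_{ij}/\|q_{ij}\|$, and the rate $\dot\beta_{ij}$.
The anchor also measures its distance to two robots $b,c\in\Oset_a$, so $q_a=0$, $q_b$, and $q_c$ are known.

The \textit{sensing robots} are $\Vset^s\coloneqq\{i:|\Oset_i|\geq2\}$, and the \textit{free robots} are $\Vset^f\coloneqq\Vset\setminus\Vset^s$.
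Superscripts $s$ and $f$ select the corresponding parts of a stack.
For $i\in\Vset^f$, let $\Iset_i\coloneqq\{j\in\Vset^s:i\in\Oset_j\}$.

\subsection{Angle Rigidity}

Let $\bm{\alpha}(\bm{q})$ stack the cosines $\uq_{ij}^\top\uq_{ik}=\beta_{ij}^\top\beta_{ik}$ over all $i\in\Vset$ and all $j<k$ in $\Oset_i$, and let $A(\bm{q})$ be its Jacobian.
Similarities preserve angles, so $\operatorname{Null}A(\bm{q})$ contains the space $\mathcal{T}(\bm{q})$ of velocities $\bm{v}$ of the form
\begin{equation}
    v_i=\sigma q_i+w\times q_i+x,\qquad \sigma\in\R,\quad w,x\in\R^3.
    \label{eq:trivial}
\end{equation}
The scaling rate $\sigma$ can be read from any pair of robots:
\begin{equation}
    q_{ij}^\top v_{ij}=\sigma\|q_{ij}\|^2.
    \label{eq:scale}
\end{equation}
\textit{Infinitesimal angle rigidity} (IAR) is expressed by the condition $\lambda_8(A^\top A)>0$, that is, $\dim\operatorname{Null}A\leq7$.

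\section{The Observer}
\label{sec:observer}

\subsection{Assumptions}
\label{sec:assumptions}

The following are the hypotheses of \cite{Presenza2026}, written with common constants $\ell,\mu,T>0$.
Each holds for all $t\geq0$.

\begin{assumption}[Separation]
    $\|q_{ij}(t)\|\geq\ell$ for $i\neq j$.
    \label{ass:separation}
\end{assumption}
\begin{assumption}[Uniform IAR]
    The matrix $A=A(\bm{q}(t))$ satisfies $\lambda_8(A^\top A)\geq\ell$.
    \label{ass:iar}
\end{assumption}
\begin{assumption}[Non-collinearity]
    $\Pi(\beta_{ab})+\Pi(\beta_{ac})\succeq\ell I$, and $\sum_{j\in\Oset_i}\Pi(\beta_{ij})\succeq\ell I$ for $i\in\Vset^s$.
    (For $i=a$, the first inequality implies the second.)
    \label{ass:noncollinear}
\end{assumption}
\begin{assumption}[Regularity]
    The inputs are piecewise continuous, and $\|q_i\|,\|u_i\|,\|\omega_i\|\leq\mu$ for $i\in\Vset$.
    \label{ass:regularity}
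\end{assumption}
\begin{assumption}[PE]
    $\int_t^{t+T}S(\dot p_i)^\top S(\dot p_i)\,d\tau\succeq\ell I$ for $i\in\Vset^f$.
    \label{ass:pe}
\end{assumption}
\begin{assumption}[Anchor inputs]
    All robots know $u_a$ and $\omega_a$ exactly.
    \label{ass:anchor}
\end{assumption}

Relations involving time derivatives are understood to hold outside a discrete set of times.

\subsection{Position Correction and Velocity Reconstruction}

Let $(\hat q_i,\hat Q_i)\in\R^3\times\SO$ be the estimates, and let $\tilde{\bm{q}}\coloneqq\hat{\bm{q}}-\bm{q}$.
For a fixed $\kappa_s>0$, the position cost of \cite{Presenza2026} is
\begin{equation*}
\begin{split}
    \Lcal(\hat{\bm{q}})&\coloneqq\tfrac12\|\phi(\hat{\bm{q}})-\phi(\bm{q})\|^2,\\
    \phi(\bm{x})&\coloneqq[\bm{\alpha}(\bm{x});\sqrt{\kappa_s}\,x_a;\sqrt{\kappa_s}\,x_b;\sqrt{\kappa_s}\,x_c].
\end{split}
\end{equation*}
A sensing robot $j$ evaluates \eqref{eq:model} at its estimates,
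\begin{equation}
\begin{split}
    \hat\upsilon_j&\coloneqq\hat Q_ju_j-u_a-S(\omega_a)\hat q_j,\\
    \hat\Psi_j&\coloneqq\hat Q_jS(\omega_j)-S(\omega_a)\hat Q_j.
\end{split}
\label{eq:vel_sensing}
\end{equation}
A free robot $i$ uses, with $\hat M_{ji}\coloneqq\Pi(\hat Q_j\beta_{ji})$,
\begin{equation}
\begin{split}
    \hat\upsilon_i&\coloneqq\big(\textstyle\sum_{j\in\Iset_i}\hat M_{ji}\big)^{-1}\sum_{j\in\Iset_i}\hat b_{ji},\\
    \hat b_{ji}&\coloneqq\hat M_{ji}\hat\upsilon_j+\|\hat q_{ji}\|(\hat\Psi_j\beta_{ji}+\hat Q_j\dot\beta_{ji}).
\end{split}
\label{eq:vel_free}
\end{equation}

Rigidity enters only through the next lemma.
It condenses \cite[Lem.~3.8, Lem.~3.9, Prop.~3.10]{Presenza2026}, from which we borrow the use of compactness and the idea of sliding one robot along a line.
Put $\varepsilon\coloneqq\|\tilde{\bm{q}}\|+\sum_{j\in\Vset^s}\|\hat Q_j-Q_j\|$.

\begin{lemma}[Position estimates]
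\label{lem:position}
Under Assumptions \ref{ass:separation}--\ref{ass:regularity}, there are $h,\varepsilon_0>0$ such that, for all $t\geq0$ and $\varepsilon\leq\varepsilon_0$, both $\nabla\Lcal$ and $\hat{\bm{\upsilon}}$ are well defined and smooth in the estimates, and
\begin{equation}
    2\tilde{\bm{q}}^\top\nabla\Lcal(\hat{\bm{q}})\geq h\|\tilde{\bm{q}}\|^2,
    \qquad
    \hat{\bm{\upsilon}}-\dot{\bm{q}}=O(\varepsilon).
    \label{eq:position}
\end{equation}
\end{lemma}
\begin{proof}
Let $\bm{q}$ belong to the compact set $\Qset\coloneqq\operatorname{cl}\{\bm{q}(t):t\geq0\}$.
By continuity, its points are distinct, $q_a,q_b,q_c$ are not collinear, and $\dim\operatorname{Null}A\leq7$.
If the velocity \eqref{eq:trivial} vanishes at $a,b,c$, then $\sigma=0$ by \eqref{eq:scale}, and $w$ is parallel to both $q_{ab}$ and $q_{ac}$, so $w=x=0$.
Hence, $\dim\mathcal{T}=7$, $\operatorname{Null}A=\mathcal{T}$, and $D\phi(\bm{q})$ is injective.

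Suppose that $P_i\coloneqq\sum_{j\in\Iset_i}\Pi(\uq_{ji})$ is singular for a free robot $i$.
Pick $j\in\Iset_i$, or any $j\neq i$ if $\Iset_i=\emptyset$.
All robots of $\Iset_i$ lie on the line through $q_j$ and $q_i$, so moving $i$ alone with velocity $q_{ji}$ changes no angle.
This motion is therefore in $\mathcal{T}$.
But \eqref{eq:scale} gives $\sigma=1$ for the pair $(j,i)$ and $\sigma=0$ for a pair not containing $i$, a contradiction.
By compactness, some $h>0$ satisfies $D\phi^\top D\phi\succeq hI$ and $P_i\succeq hI$ throughout $\Qset$, for all $i\in\Vset^f$.

Since $\phi$ is smooth on a compact neighborhood of $\Qset$, the first claim in \eqref{eq:position} follows, for small $\varepsilon_0$, from
\begin{align*}
    \tilde{\bm{q}}^\top\nabla\Lcal(\hat{\bm{q}})
    &=\big(D\phi(\hat{\bm{q}})\tilde{\bm{q}}\big)^\top\big(\phi(\hat{\bm{q}})-\phi(\bm{q})\big)\\
    &=\|D\phi(\bm{q})\tilde{\bm{q}}\|^2+O(\|\tilde{\bm{q}}\|^3).
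\end{align*}

For $j\in\Vset^s$, subtracting \eqref{eq:model} from \eqref{eq:vel_sensing} gives $\hat\upsilon_j=\dot q_j+O(\varepsilon)$ and $\hat\Psi_j=\dot Q_j+O(\varepsilon)$.
For $i\in\Vset^f$ and $j\in\Iset_i$, the derivative of $Q_j\beta_{ji}=\uq_{ji}$ reads
\begin{equation*}
    \|q_{ji}\|(\dot Q_j\beta_{ji}+Q_j\dot\beta_{ji})=\Pi(\uq_{ji})(\dot q_i-\dot q_j).
\end{equation*}
As $\dot{\bm{q}}$ and $\dot Q_j$ are bounded and $\|q_{ji}\|\geq\ell$, so is $\dot\beta_{ji}$.
Comparing with \eqref{eq:vel_free} and using $\hat M_{ji}=\Pi(\uq_{ji})+O(\varepsilon)$, we get $\hat b_{ji}=\hat M_{ji}\dot q_i+O(\varepsilon)$.
Finally, $\sum_j\hat M_{ji}\succeq\frac h2I$ for small $\varepsilon_0$, so $\hat\upsilon_i$ is well defined and equals $\dot q_i+O(\varepsilon)$.
\end{proof}

\subsection{Full Pose Observer}

With gains $\kappa_q,\kappa_Q>0$, the observer of \cite{Presenza2026} is, for $i\in\Vset$,
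\begin{equation}
\begin{split}
    \dot{\hat q}_i&=\hat\upsilon_i-\kappa_q\nabla_{\hat q_i}\Lcal(\hat{\bm{q}}),\\
    \dot{\hat Q}_i&=\hat Q_iS\big(\omega_i-\hat Q_i^\top\omega_a+\kappa_Q\Omega_i\big),
\end{split}
\label{eq:observer}
\end{equation}
where, with $\hat\gamma_i\coloneqq\hat\upsilon_i+u_a+S(\omega_a)\hat q_i$,
\begin{equation}
    \Omega_i\coloneqq
    \begin{cases}
        \sum_{j\in\Oset_i}\beta_{ij}\times\hat Q_i^\top\hat q_{ij}, & i\in\Vset^s,\\
        u_i\times\hat Q_i^\top\hat\gamma_i, & i\in\Vset^f.
    \end{cases}
    \label{eq:innovation}
\end{equation}

\section{Stability Analysis}
\label{sec:stability}

We measure the tracking error by
\begin{equation*}
    d\coloneqq\big(\|\tilde{\bm{q}}\|^2+\textstyle\sum_{i\in\Vset}\|\hat Q_i-Q_i\|^2\big)^{1/2}.
\end{equation*}
Let $E_i\coloneqq R_a\hat Q_iR_i^\top$ be the orientation error in the inertial frame, let $z_i$ be its Rodrigues vector, and put $\bm{e}\coloneqq[\tilde{\bm{q}};\bm{z}]$.
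Since $\|\hat Q_i-Q_i\|=\|E_i-I\|$, we have $d\leq2\|\bm{e}\|$ and $\varepsilon=O(\|\tilde{\bm{q}}\|+\|\bm{z}^s\|)$.
Conversely, if $d\leq1$, then all error angles are at most $\pi/3$ and $\|\bm{e}\|\leq d$.
Fix $r\in(0,1]$ such that $\|\bm{e}\|\leq r$ implies $\varepsilon\leq\varepsilon_0$.

Assign to each robot a family of \textit{reference vectors},
\begin{equation*}
    \Yset_i\coloneqq
    \begin{cases}
        \big(p_{ij}/\|p_{ij}\|^{1/2}\big)_{j\in\Oset_i}, & i\in\Vset^s,\\
        (\dot p_i), & i\in\Vset^f,
    \end{cases}
\end{equation*}
and let $K_i(t)\coloneqq\kappa_Q\sum_{y\in\Yset_i}S(y)^\top S(y)$.
For some $k_0,k_1>0$, every $K=K_i$ satisfies
\begin{equation}
    0\preceq K(t)\preceq k_1I,\quad \textstyle\int_t^{t+T}K(\tau)\,d\tau\succeq k_0I,\quad\forall t\geq0.
    \label{eq:pe}
\end{equation}
Indeed, the upper bound comes from Assumption~\ref{ass:regularity}.
The integral bound is Assumption~\ref{ass:pe} for a free robot.
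For a sensing robot, it follows from $R_i^\top K_iR_i=\kappa_Q\sum_{j\in\Oset_i}\|q_{ij}\|\Pi(\beta_{ij})\succeq\kappa_Q\ell^2I$.

The next lemma is a time-varying, forced version of the linear equation in \cite{Berkane2016}.

\begin{lemma}[Orientation error dynamics]
\label{lem:orientation}
Under Assumptions \ref{ass:separation}--\ref{ass:regularity}, every solution of \eqref{eq:observer} satisfies, while $\|\bm{e}\|\leq r$,
\begin{equation*}
    \dot z_i+K_iz_i=
    \begin{cases}
        O(\|\tilde{\bm{q}}\|), & i\in\Vset^s,\\
        O(\varepsilon), & i\in\Vset^f.
    \end{cases}
\end{equation*}
\end{lemma}
\begin{proof}
In the derivative of $E_i$, the terms in $\omega_a$ and $\omega_i$ cancel, leaving $\dot E_i=\kappa_QE_iS(R_i\Omega_i)$.
We have $R_i\hat Q_i^\top=E_i^\top R_a$ and $R_a\hat q_{ij}=p_{ij}+O(\|\tilde{\bm{q}}\|)$, while \eqref{eq:model} and \eqref{eq:position} give $R_a\hat\gamma_i=\dot p_i+O(\varepsilon)$.
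Thus, multiplying \eqref{eq:innovation} by $R_i$ yields
\begin{equation*}
    R_i\Omega_i=\textstyle\sum_{y\in\Yset_i}y\times E_i^\top y+\delta_i,
\end{equation*}
where $\delta_i$ is $O(\|\tilde{\bm{q}}\|)$ for $i\in\Vset^s$ and $O(\varepsilon)$ for $i\in\Vset^f$.
Drop the index $i$ and put $Y\coloneqq\sum_{y\in\Yset}yy^\top$.
By \eqref{eq:cross},
\begin{equation*}
    \dot E=\kappa_Q\big(Y-EYE+ES(\delta)\big).
\end{equation*}
Let $F\coloneqq(I+E)^{-1}$.
By \eqref{eq:cayley}, $F=\frac12(I-S(z))$, so $FE=EF=I-F=F^\top$.
Differentiating \eqref{eq:cayley} gives $S(\dot z)=2F\dot EF$, that is,
\begin{align*}
    S(\dot z)&=2\kappa_Q\big(FYF-F^\top YF^\top+F^\top S(\delta)F\big)\\
    &=-\kappa_Q\big(YS(z)+S(z)Y\big)+2\kappa_QF^\top S(\delta)F.
\end{align*}
The first term is $-S(Kz)$ by \eqref{eq:anticommutator}, and $\|F\|\leq1$ because $\|z\|\leq1$.
Hence, $\|\dot z+Kz\|\leq2\kappa_Q\|\delta\|$.
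\end{proof}

We now turn \eqref{eq:pe} into a pointwise inequality by the integral device of \cite{Mazenc2003,Malisoff2009}.

\begin{lemma}[Strict dissipation under PE]
\label{lem:pe}
Let $K(t)$ be symmetric, piecewise continuous, and satisfy \eqref{eq:pe}.
There are a constant $m=m(k_0,k_1,T)$ and a Lipschitz symmetric matrix function $G(t)$ with $I\preceq G\preceq mI$ such that, for every piecewise $C^1$ curve $z(t)$,
\begin{equation*}
    \tfrac{d}{dt}\big(z^\top Gz\big)\leq-\|z\|^2+m^2\|\dot z+Kz\|^2.
\end{equation*}
\end{lemma}
\begin{proof}
Define
\begin{equation*}
    \Gamma(t)\coloneqq\frac{3}{k_0}\int_t^{t+T}(t+T-\tau)K(\tau)\,d\tau.
\end{equation*}
Then $0\preceq\Gamma\preceq gI$ with $g\coloneqq3k_1T^2/(2k_0)$, and $\dot\Gamma\succeq3I-(3T/k_0)K$.
Take $m\coloneqq1+g+g^2k_1+3T/k_0$ and $G\coloneqq mI-\Gamma$.
With $\nu\coloneqq\dot z+Kz$,
\begin{equation*}
    \tfrac{d}{dt}\big(z^\top Gz\big)=-z^\top(\dot\Gamma+2mK)z+2z^\top\Gamma Kz+2z^\top G\nu.
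\end{equation*}
The first term is at most $-3\|z\|^2-g^2k_1z^\top Kz$.
The second is at most $\|z\|^2+g^2k_1z^\top Kz$, since $K^2\preceq k_1K$.
The third is at most $\|z\|^2+m^2\|\nu\|^2$.
\end{proof}

\begin{theorem}[Stability of the observer {\cite[Thm.~4.2]{Presenza2026}}]
\label{thm:main}
Let Assumptions \ref{ass:separation}--\ref{ass:anchor} hold, and fix $\kappa_s,\kappa_Q>0$.
There exist $\kappa_q^\ast,\rho,L,\lambda>0$ such that, for all $\kappa_q\geq\kappa_q^\ast$ and $t_0\geq0$, every solution of \eqref{eq:observer} with $d(t_0)<\rho$ exists on $[t_0,\infty)$ and satisfies
\begin{equation*}
    d(t)\leq L\,e^{-\lambda(t-t_0)}d(t_0),\qquad\forall t\geq t_0.
\end{equation*}
In particular, the tracking error is LUES.
\end{theorem}
\begin{proof}
\textit{Step 1:}
Apply Lemma~\ref{lem:pe} to each $K_i$, and let $U^s$ and $U^f$ be the sums of $z_i^\top G_iz_i$ over $\Vset^s$ and $\Vset^f$, respectively.
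While $\|\bm{e}\|\leq r$, we have
\begin{align*}
    \tfrac{d}{dt}\|\tilde{\bm{q}}\|^2&\leq-h\kappa_q\|\tilde{\bm{q}}\|^2+C\|\tilde{\bm{q}}\|^2+C\|\bm{z}^s\|^2,\\
    \dot U^s&\leq-\|\bm{z}^s\|^2+C\|\tilde{\bm{q}}\|^2,\\
    \dot U^f&\leq-\|\bm{z}^f\|^2+C\|\tilde{\bm{q}}\|^2+C\|\bm{z}^s\|^2,
\end{align*}
for some $C>0$ independent of $t$ and $\kappa_q$.
The first line is \eqref{eq:position} applied to $\dot{\tilde{\bm{q}}}=\hat{\bm{\upsilon}}-\dot{\bm{q}}-\kappa_q\nabla\Lcal$, and the other two are Lemmas \ref{lem:orientation} and \ref{lem:pe}.
Set
\begin{equation*}
    V\coloneqq\|\tilde{\bm{q}}\|^2+(2C+1)U^s+U^f
\end{equation*}
and $\kappa_q^\ast\coloneqq(2C^2+3C+1)/h$.
For $\kappa_q\geq\kappa_q^\ast$, adding the three lines with weights $1$, $2C+1$, and $1$ gives $\dot V\leq-\|\bm{e}\|^2$.

\textit{Step 2:}
With $M\coloneqq(2C+1)m$, we have $\|\bm{e}\|^2\leq V\leq M\|\bm{e}\|^2$, so $\dot V\leq-V/M$.
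Thus, as long as $\|\bm{e}\|\leq r$,
\begin{equation*}
    \|\bm{e}(t)\|\leq\sqrt M\,e^{-(t-t_0)/(2M)}\|\bm{e}(t_0)\|.
\end{equation*}
If $d(t_0)<\rho\coloneqq r/\sqrt M$, the right-hand side is at most $\sqrt M\,d(t_0)<r$.
The solution therefore never reaches $\|\bm{e}\|=r$, and it exists for all $t\geq t_0$.
The claim follows with $L\coloneqq2\sqrt M$ and $\lambda\coloneqq1/(2M)$.
\end{proof}

\begin{remark}
As in \cite{Presenza2026}, the gain $\kappa_q$ serves to absorb the coupling terms.
The savings lie in the orientations and in the interconnection.
Lemma~\ref{lem:orientation} replaces the three linearizations of the orientation errors and the change of frame on each time window.
Lemma~\ref{lem:pe} replaces the PE stability theorem.
Because it holds along arbitrary curves, it applies directly to the coupled nonlinear system, which removes the variation-of-constants step and the subsequent return from the linearized dynamics to the nonlinear ones.
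\end{remark}

\section{Conclusions}
\label{sec:conclusions}

Under the hypotheses of \cite{Presenza2026} and for a large position gain, local uniform exponential stability of the pose observer follows from one Lyapunov function, quadratic in the position errors and the Rodrigues vectors.
In the orientation analysis, sensing and free robots differ only in their reference vectors and in the errors that force them.
The result is local and assumes a fixed graph and exact measurements.
The constant $h$ is obtained by compactness, and an explicit lower bound for it would be a first step toward a computable gain threshold.

\end{document}
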